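\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Real}{Re}
\newcommand{\Ex}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\oJ}{\overline J}
\newcommand{\wh}{\widehat}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Saturate}{\textnormal{\textsc{Saturate}}}
\newcommand{\Slow}{\textnormal{\textsc{SlowSwap}}}
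\newcommand{\Shrink}{\textnormal{\textsc{Shrink}}}
\newcommand{\Recover}{\textnormal{\textsc{Recover}}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}}

\title{Optimal Forward-Only Junta Testing at Every Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Gao, and Yao proved that testing whether an $n$-qubit unitary is a $k$-junta takes $\Theta(k/(\eps^2\log k))$ forward queries, provided that $k$ is large, $n\ge2k$, and $2^{-k/16}\le\eps\le1/16$. We remove the lower limit on $\eps$ and find that the answer changes. For all $k\ge1$, $n\ge2k$, and $0<\eps\le1/16$, the forward-only query complexity is as follows.
\begin{itemize}
\item \textbf{Large distances.} For $\eps\ge2^{-k/2}$, it is $\Theta(\ell/(\eps^2\log\ell))$, where $\ell=\log(4+\eps^22^k)$.
\item \textbf{Intermediate distances.} For $2^{-n/2}\le\eps\le2^{-k/2}$, it is $\Theta(1/\eps^2)$, with no dependence on $k$.
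\item \textbf{Small distances.} For $\eps\le2^{-n/2}$, it is $\Theta(2^{n/2}/\eps)$.
\end{itemize}
The main ingredient is a support recovery procedure that needs no inverse queries. A random feedback loop replaces the qubits already found by a much smaller register. A sequence of slow swaps then identifies almost all of the remaining relevant qubits from a single rare event.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A property tester decides from a few queries whether an object belongs to a class or is far from it. A basic class of quantum operations is that of the $k$-junta unitaries, which act as the identity on all but $k$ qubits. Testers for this class were given in~\cite{Wan11,MdW16,CNY23}.

Bao, Gao, and Yao~\cite{BGY26} obtained tight bounds in two access models. With queries to both the unitary and its inverse, the complexity is $\Theta(\sqrt k/\eps)$, however small the distance $\eps$ is. In the \emph{forward-only model}, where the inverse is unavailable, their tester makes $O(k/(\eps^2\log k))$ queries, and their lower bound matches it for $\eps\ge2^{-k/16}$.

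Some restriction on $\eps$ is necessary, because forward queries suffice to learn the entire unitary at cost $O(4^n/\eps)$~\cite{HKOT23}. Learning is of no use for large $n$, however, and it does not reveal where the bound $k/(\eps^2\log k)$ first fails. This leaves the following question.
\begin{center}
\emph{How many forward queries does junta testing need at an arbitrary distance?}
\end{center}
We answer it up to a constant factor, with a faster tester and matching lower bounds.

\subsection{Main results}

As in~\cite{BGY26}, distance is normalized Hilbert--Schmidt distance up to a global phase, and testers must be correct with probability $2/3$. Throughout,
\begin{equation}\label{eq:rate}
\ell=\log(4+\eps^22^k),\qquad
Q(n,k,\eps)=\min\Bigl\{\frac{2^{n/2}}{\eps},\ \frac{\ell}{\eps^2\log\ell}\Bigr\}.
\end{equation}

\begin{theorem}[Testing junta unitaries in the forward-only model, summary of Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
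Let $k\ge1$, $n\ge2k$, and $0<\eps\le1/16$. Distinguishing $n$-qubit $k$-junta unitaries from unitaries that are $\eps$-far from all of them takes $\Theta(Q(n,k,\eps))$ forward queries.
\end{theorem}

For $\eps\ge2^{-k/16}$ we have $\ell=\Theta(k)$, which gives the bound of~\cite[Theorem~1.3]{BGY26}. The tester of~\cite{BGY26} remains optimal down to $\eps=2^{-(1/2-c)k}$ for every fixed $c>0$, and it is suboptimal whenever $\ell=o(k)$. For $\eps\le2^{-k/2}$, we save at least its entire factor $k/\log k$, even if $n$ is arbitrarily large. Table~\ref{tab:bounds} lists the bounds. Unlike the tester of~\cite{BGY26}, ours is adaptive and uses ancillas. We bound only its query complexity.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Distance & Prior work~\cite{BGY26} & This work\\
\midrule
$2^{-k/16}\le\eps\le1/16$ & $\Theta(k/(\eps^2\log k))$ & the same\\
$2^{-k/2}\le\eps<2^{-k/16}$ & $O(k/(\eps^2\log k))$ & $\Theta(\ell/(\eps^2\log\ell))$\\
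$2^{-n/2}\le\eps<2^{-k/2}$ & $O(k/(\eps^2\log k))$ & $\Theta(1/\eps^2)$\\
$\eps<2^{-n/2}$ & $O(k/(\eps^2\log k))$ & $\Theta(2^{n/2}/\eps)$\\
\bottomrule
\end{tabular}
\caption{Forward-only query complexity for large $k$ and $n\ge2k$. In the last three rows, the lower bounds stated in~\cite{BGY26} give $\Omega(\sqrt k/\eps+2^{k/8}k/\log k)$.}
\label{tab:bounds}
\end{table}

\subsection{Technical overview}

The tester follows the outline that~\cite{BGY26} uses for Boolean functions. It first finds most of the relevant qubits and then applies union size testing to the rest. The Boolean recovery procedure relies on amplitude amplification and on classical inputs that can be copied. Neither is available here. Below, $J$ is the set of qubits found so far, $d=2^{|J|}$, and $h=k-|J|$.

\subsubsection{Probing with resets}
We query $U$ repeatedly, resetting $J$ to the same random state each time and carrying the other qubits along. Their weak evolution then accumulates coherently, whatever $U$ does on $J$. For $\eps\le2^{-k/2}$, this finds a new qubit with $O(2^{k/2}/\eps)$ queries.

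Near $\eps=2^{-k/2}$, probing is no cheaper than Pauli sampling. Consider a unitary on $J$ composed with a rank-one phase shift on all $k$ qubits. A tester with $O(1/\eps^2)$ samples sees the phase shift only $O(1)$ times. Each such sample reveals a constant fraction of the missing qubits, so sampling loses a factor of $\log k$. We avoid this loss by reusing the state that a rare event leaves behind.

\subsubsection{Random feedback}
The obstacle to reuse is the unknown action on $J$, which is too costly to invert. We feed all but $m$ output directions of $J$ back into random input directions. This defines a unitary $\Theta$ in which $J$ has dimension $m$, at an average cost of about $d/m$ queries per use. A martingale argument shows that the influence of the other qubits grows by the same factor. Since $m$ is small, we can learn and cancel the action of $\Theta$ on the reduced register. What remains is a unitary $W$ with nearly all of its eigenvalues close to $1$.

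\subsubsection{Slow swaps}
If $W$ differs from the identity mainly through tiny eigenphases, its powers reveal a new qubit cheaply. Otherwise, a rare event yields a state in a spectral subspace of $W$ of small dimension $r$. We alternate $W$ with small steps of a swap. This transports quantum information perfectly through every irrelevant qubit. The relevant qubits stay confined to the small subspace, so only about $\log r$ of them can pass this test.

\subsubsection{Lower bounds}
The term $\ell/(\eps^2\log\ell)$ comes from the phase-masked ensemble of~\cite{BGY26}, with fewer data qubits and a sharper concentration bound. For the other two regimes, we hide a phase drawn from a Poisson kernel. Averaging over this phase turns each forward query into a contraction.

\subsection{Related work}

\paragraph{Quantum junta testing.}
Pauli sampling is used in~\cite{MO10,Wan11,CNY23}. The closest work is~\cite{BGY26}, from which we take the union size tester and the classicalization of forward queries. That paper also treats Boolean functions and channels, which we do not consider.

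\paragraph{Forward-only access.}
Tang and Wright~\cite{TW25} showed that amplitude estimation loses its speedup in high dimension without inverses. Escudero Guti\'errez, Lee, and Zur~\cite{ELZ26} proved the bound $\Omega(\min\{1/\eps^2,2^{n/2}/\eps\})$ for Hamiltonian certification and locality testing. They report that Allen, Caro, Chen, Gur, and Lowe also obtained it. Lemma~\ref{lem:phase} proves this known rate for our problem, by an argument in the spirit of the faulty-oracle bound of~\cite{RS08}. Inverse-free algorithms with $1/\eps$ scaling and a dimension-dependent cost appear in~\cite{HKOT23,Che25}.

\paragraph{Quantum algorithmic tools.}
Effective evolution under repeated resets is studied in~\cite{LMK16}. Confinement by a strong coupling is a form of quantum Zeno dynamics~\cite{FP02}, which~\cite{WCC26} applies to forward-only state distinguishing. Reusing a single copy of a state with the help of a verifier is the idea behind state restoration~\cite{FGH10}. Our feedback loop is a transducer in the sense of~\cite{BY23,BJY24}.

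\subsection{Organization}
Section~\ref{sec:prelim} gives notation and known tools. Section~\ref{sec:recovery} develops partial support recovery. Section~\ref{sec:testing} proves the upper bound and then the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms have base two. For $B\subseteq[n]$, let $\calH_B$ be the space of the qubits in $B$, and let $\overline B=[n]\setminus B$. The trace, Hilbert--Schmidt, and operator norms $\norm\cdot_1$, $\norm\cdot_2$, and $\norm\cdot_\infty$ are unnormalized. We omit identity tensor factors. On $\C^d\otimes\calH$, the partial trace over the first factor is $\Tr_1$. A vector $\phi\in\C^d$ also denotes the map $v\mapsto\phi\otimes v$, so $\phi^\dagger Z\phi$ is an operator on $\calH$.

\begin{fact}[Haar moments]\label{fact:haar}
Let $\phi,\omega\in\C^j$ be independent Haar-random unit vectors, and let $Z$ be an operator on $\C^j\otimes\calH$. Then
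\begin{align*}
\Ex\norm{Z\phi}_2^2&=\norm Z_2^2/j,&
\Ex\norm{Z\phi}_2^4&\le2\norm Z_2^4/j^2,\\
\Ex\norm{\omega^\dagger Z\phi}_2^2&=\norm Z_2^2/j^2,&
\Ex\norm{\phi^\dagger Z\phi}_2^2&=\frac{\norm Z_2^2+\norm{\Tr_1Z}_2^2}{j(j+1)}.
\end{align*}
The first two formulas allow any codomain for $Z$. Moreover, $y(\phi)=\norm{\phi^\dagger Z\phi}_2^2$ is at least half its mean with probability at least $1/324$.
\end{fact}

\begin{proof}
The formulas follow from $\Ex\,\phi\phi^\dagger=I/j$ and $\Ex(\phi\phi^\dagger)^{\otimes2}=(I+\mathrm{SWAP})/(j(j+1))$. For a complex Gaussian vector $g$, the value $y(g)$ is a sum of squares of real quadratic polynomials. By hypercontractivity~\cite[Chapters~9 and~11]{OD14}, the $L^4$ norm of each such polynomial is at most three times its $L^2$ norm. Minkowski's inequality gives $\Ex\, y(g)^2\le81(\Ex\, y(g))^2$. Since $y(g)=\norm g^4y(\phi)$ with $\norm g$ independent of $\phi=g/\norm g$, the same bound holds for $y(\phi)$. The Paley--Zygmund inequality finishes the proof.
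\end{proof}

\subsection{Junta classes and influence}

Expand an $n$-qubit unitary in the Pauli basis as $U=\sum_x\wh U(x)\sigma_x$. A \emph{Pauli sample} is the set of nonidentity positions of a label $x$ drawn with probability $|\wh U(x)|^2$. It costs one forward query on half of $n$ Bell pairs. The influence $\Inf_T[U]$ is the probability that a Pauli sample meets $T$.

A qubit is \emph{relevant} if it has positive influence. The relevant qubits form $\supp(U)$, and $U$ acts as the identity on the others. We call $U$ a $k$-junta if $|\supp(U)|\le k$. We call it \emph{$\eps$-far} if $\norm{U-V}_2\ge\eps\sqrt{2^{n+1}}$ for every $k$-junta unitary $V$.

\begin{fact}[{\cite[Lemma~2.24]{BGY26}}]\label{fact:distance}
If $U$ is $\eps$-far, then $\Inf_{\overline T}[U]\ge\eps^2$ for all $|T|\le k$. If $\Inf_{\overline T}[U]\ge2\eps^2$ for all $|T|\le k$, then $U$ is $\eps$-far.
\end{fact}

\subsection{Access models}

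A forward query applies $U$. All other operations are free, and query bounds must hold on every input and execution. A procedure that returns a set of qubits is \emph{safe} if it never returns an irrelevant qubit, on any input.

Our testers may use controlled queries, by a standard device~\cite{Kit95}. Keep an extra maximally mixed $n$-qubit register throughout, and regard it as a random eigenvector of $U$ with eigenvalue $\lambda$. Send this register to the oracle when the control is off. Up to a global phase, this applies controlled-$(U/\lambda)$ with one query. The testing problem does not distinguish $U$ from $U/\lambda$.

\subsection{Quantum algorithmic tools}

\begin{fact}[Union size testing {\cite[Theorem~3.2]{BGY26}}]\label{fact:union}
Let $h\ge1$ and $0<\delta\le1$. From $O(h/(\delta\log(eh)))$ independent copies of a random set $S\subseteq[n]$, one can distinguish the following cases with error $1/10$: some $T$ with $|T|\le h$ always contains $S$, or $\Pr[S\nsubseteq T]\ge\delta$ for every such $T$.
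\end{fact}

Let $\calA\subseteq\C^d$ be a known subspace. Suppose that unitaries $\widetilde U$ on $\C^d\otimes\calH$ and $\Theta$ on $\calA\otimes\calH$, and a linear map $X$, satisfy
\begin{equation}\label{eq:transducer}
Xu-u\in\calA^\perp\otimes\calH,\qquad
\widetilde UXu=\Theta u+(Xu-u)\qquad(u\in\calA\otimes\calH).
\end{equation}
Consider a circuit $G_q\Theta\cdots G_1\Theta G_0$ with a workspace and a known initial state $\psi_0$. Let $\psi_i$ be its state before query $i$. That query has \emph{weight} $\norm{X\psi_i}^2$.

\begin{lemma}[Transduction, adapted from {\cite{BY23,BJY24}}]\label{lem:transduce}
For every $N$, there is a simulation of the circuit that makes $N$ controlled queries to $\widetilde U$ and may abort. If \eqref{eq:transducer} holds and the total weight is $w$, its error in total variation is at most $2\sqrt{w/N}$. For any $\widetilde U$, a state that it returns is a linear combination of vectors $G_q\Theta_q\cdots G_1\Theta_1G_0\psi_0$, where each $\Theta_i$ is a product of blocks of $\widetilde U$ with respect to $\calA\oplus\calA^\perp$.
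\end{lemma}

\begin{proof}
Take the direct sum of slots $0,\dots,q$, each a copy of the full space. Define a unitary $\mathcal S$ that first applies $\widetilde U$ in slots $1,\dots,q$. It then applies $G_i$ to the $\calA$-part of slot $i$ and moves that part to slot $i+1$ modulo $q+1$. With $v=\bigoplus_{i\ge1}X\psi_i$, equation~\eqref{eq:transducer} gives $\mathcal S(\psi_0\oplus v)=\psi_{\rm out}\oplus v$, where $\psi_{\rm out}$ is the final state of the circuit.

Now use $N$ copies of slot $0$, each holding $\psi_0/\sqrt N$, and apply $\mathcal S$ once with each copy. If the other slots held $v/\sqrt N$, each copy would end as $\psi_{\rm out}/\sqrt N$. Dropping $v/\sqrt N$ from the initial and final vectors causes error at most $2\sqrt{w/N}$. Measure the slot, and abort unless it is a copy of slot $0$. Any amplitude found there has visited all slots in order, which proves the last claim.
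\end{proof}

\section{Partial Support Recovery}\label{sec:recovery}

Fix $1\le k\le n$ and $0<\gamma\le1$. For a large absolute constant $C_0$, put
\[
\mu=\gamma2^k,\qquad h_0=\ceil{C_0(1+|\log\mu|)}.
\]

\begin{theorem}[Partial support recovery]\label{thm:recover}
There is a safe procedure \Recover\ that makes $O(1/\gamma)$ forward queries and returns a set $J$. If $U$ is a $k$-junta, then with probability at least $19/20$, either $\Inf_{\oJ}[U]<\gamma$ or $k-|J|\le h_0$.
\end{theorem}

The next three subsections give the ingredients, and Section~\ref{sec:shrink} combines them. A procedure that maintains $J$ halts as soon as $|J|>k$.

\subsection{Probing with resets}

For $J\subseteq[n]$, put $d=2^{|J|}$ and write $U=\sum_zU_z\otimes\sigma_z$, where $z$ ranges over Pauli labels on $\oJ$. Fix a polar decomposition $U_0=VW_0$, with $V$ unitary and $0\preceq W_0\preceq I$, and put $W_z=V^\dagger U_z$. Then
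\begin{equation}\label{eq:inf}
\Inf_{\oJ}[U]=\frac1d\sum_{z\ne0}\norm{W_z}_2^2=1-\frac{\Tr W_0^2}d\ge1-\frac{\Tr W_0}d.
\end{equation}
Define the \emph{signal} outside $J$ by
\[
\nu(J)=\Inf_{\oJ}[U]+\frac1d\sum_{z\ne0}|\Tr W_z|^2.
\]

\begin{lemma}[Probing]\label{lem:probe}
For $0\le h\le n-|J|$ and $\tau>0$, there is a safe procedure $\Probe(J,h,\tau)$ that makes $q=O(2^h+\sqrt{d2^h/\tau})$ queries and returns a subset of $\oJ$. Suppose that $|\supp(U)\setminus J|\le h$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu(J)\ge\tau$, the output is nonempty with probability at least $9/10$.
\item The output is nonempty with probability $O(\nu(J)(q+1/\tau))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Algorithm}
A \emph{run} of length $t$ with state $\phi\in\C^d$ prepares one Bell pair for each position in $\oJ$. It queries $U$ a total of $t$ times on the same halves of these pairs, using a new copy of $\phi$ on $J$ each time. It then measures the pairs in the Bell basis and returns the positions whose pair has changed. This is safe.

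Put $\kappa_0=\sqrt{2^h\tau/(4d)}$ and $T=\max\{1,1/\kappa_0\}$. A round draws a Haar-random $\phi$, makes $\ceil{2T}$ runs of length one, and makes $2^h$ runs of length $t$ for each power of two $t\le T$. It costs $O(2^hT)$ queries. The procedure returns the union of the outputs of a large constant number of rounds.

\step{Effective evolution}
Let $c=\phi^\dagger W_0\phi$ and $y=\sum_{z\ne0}|\phi^\dagger W_z\phi|^2$. Fact~\ref{fact:haar} gives $\Ex\, y=\nu(J)/(d+1)$. Choose a set $B\subseteq\oJ$ of $h$ qubits containing $\supp(U)\setminus J$. For $c>0$, write
\[
\phi^\dagger V^\dagger U\phi=c(I+E),\qquad \kappa=\norm E_2=2^{h/2}\sqrt y/c,
\]
where $E$ is a traceless operator on $\calH_B$. For the analysis, project all $t$ used copies of $J$ onto $V\phi$. This commutes with the Bell measurement. On the resulting component, the run applies $c^t(I+E)^t$ to the pairs.

\step{Detection}
If $\nu(J)\ge\tau$, then $y\ge\tau/(4d)$ with probability at least $1/324$. Fix such a $\phi$. A run of length one is empty with probability $\norm{W_0\phi}^2\le c$. So if $c^{2T}<1/2$, the runs of length one succeed with probability at least $1/2$.

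Otherwise $c>0$ and $\kappa\ge\kappa_0$. Let $t$ be the largest power of two with $t\kappa\le1/2$, or $t=1$ if there is none. Then $t\le T$ and $t\kappa\ge1/4$. The traceless part of $(I+E)^t$ has Hilbert--Schmidt norm at least $t\kappa/2$. This is clear for $t=1$, and for $t>1$ the terms of degree at least two contribute at most $e^{t\kappa}-1-t\kappa\le t\kappa/2$. A run of length $t$ is therefore nonempty with probability at least $c^{2t}2^{-h}/64\ge2^{-h}/128$. Hence a round succeeds with constant probability, proving~(i).

\step{Weak signals}
Averaged over $\phi$, a run of length one is nonempty with probability $\Inf_{\oJ}[U]\le\nu(J)$. By~\eqref{eq:inf}, $\Ex(1-c)\le\nu(J)$. If $c\ge1/2$, then $\kappa^2/\kappa_0^2\le16dy/\tau$, and the right side has mean at most $16\nu(J)/\tau$. Thus $c\ge1/2$ and $\kappa\le\kappa_0$, except with probability $O(\nu(J)(1+1/\tau))$.

On this event, every run with $t\ge2$ has $t\kappa\le1$. Since $|\Tr E^j|\le\kappa^j$ for $j\ge2$, we get $|2^{-h}\Tr(I+E)^t-1|\le2^{-h}t^2\kappa^2$. Such a run is nonempty with probability at most $2t(1-c)+2^{1-h}t^2\kappa^2$. The sum over these runs is $O(q(1-c)+dy/\tau)$, and averaging proves~(ii).
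\end{proof}

\begin{lemma}[Repeated probing]\label{lem:saturate}
Let $h=k-|J|\ge0$. There is a procedure $\Saturate(J)$ that safely enlarges $J$ using $O(h(2^k+\sqrt{2^k/\gamma}))$ queries. If $U$ is a $k$-junta and $J\subseteq\supp(U)$, the final set has signal below $\gamma$ with probability at least $19/20$.
\end{lemma}

\begin{proof}
If $h=0$, the signal is already zero. Otherwise, choose $a$ uniformly from $\{0,\dots,40h-1\}$ and perform the update $J\gets J\cup\Probe(J,k-|J|,\gamma)$ exactly $a$ times. In a sequence of $40h$ updates, at most $h$ can enlarge $J$. By Lemma~\ref{lem:probe}(i), the expected number that start with $\nu(J)\ge\gamma$ is at most $2h$. Averaging over $a$ proves the claim.
\end{proof}

\subsection{Random feedback}\label{sec:feedback}

Let $U$ be a unitary on $\C^d\otimes\calH_B$, where $|B|=h$, and let $1\le m\le d$. We define unitaries $U_j\colon\calA_j\otimes\calH_B\to\calA_j'\otimes\calH_B$ and maps $X_j$ for $j=d,\dots,m$. Start with $\calA_d=\calA_d'=\C^d$, $U_d=U$, and $X_d=I$.

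At step $j>m$, draw independent Haar-random unit vectors $\phi\in\calA_j$ and $\omega\in\calA'_j$. Their orthogonal complements in these spaces are $\calA_{j-1}$ and $\calA'_{j-1}$. Put
\[
\Pi=I-\phi\phi^\dagger,\quad A=\omega^\dagger U_j\phi,\quad G=\omega^\dagger U_j\Pi,\quad
Y=(I-A)^{-1}G,\quad L=\Pi+\phi Y,
\]
provided that the inverse exists. On $\calA_{j-1}\otimes\calH_B$, define
\[
U_{j-1}=U_jL-\omega Y,\qquad X_{j-1}=X_jL.
\]
Since $\omega^\dagger U_jL=G+AY=Y$, the unitary $U_j$ sends the orthogonal sum $u+\phi Yu$ to the orthogonal sum $U_{j-1}u+\omega Yu$. Thus $U_{j-1}$ is unitary.

Let $F$ be a unitary on $\C^d$ that sends each $\omega$ to its $\phi$ and sends $\calA_m'$ to $\calA_m$. We call $F$, together with $\calA_m$, the \emph{feedback}. It is drawn without queries. By induction, \eqref{eq:transducer} holds with $\widetilde U=FU$, $\calA=\calA_m$, $X=X_m$, and $\Theta=FU_m$. We call $\Theta$ the \emph{reduction} of $U$. The reduction of a unitary that acts trivially on $B$ also acts trivially on $B$.

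\begin{lemma}[Conservation under feedback]\label{lem:feedback}
Let $V$ be a unitary on $\C^d$ and $P$ a Pauli string on $B$. Let $\Lambda\ge1$ and $0<\alpha\le1$, and suppose that
\[
\norm{U-V}_2^2\le\Lambda,\qquad\norm{\Tr_1(I-V^\dagger U)}_2\le\Lambda.
\]
Except with probability $O(\Lambda^2/(\alpha^2m))$, the reductions $\Theta$ of $U$ and $\Theta_0$ of $V$ exist and satisfy
\begin{align*}
\norm{\Theta-\Theta_0}_2^2&\le2\Lambda,&
\norm{\Theta-P\Theta P}_2^2&\ge\norm{U-PUP}_2^2-\alpha,\\
\norm X_2^2&\le2d2^h,&\norm X_\infty^2&=O(d2^{h/2}).
\end{align*}
\end{lemma}

\begin{proof}
Run the construction on $U$, $V$, and $PUP$ with the same vectors. It gives $U_j$, $V_j$, and $PU_jP$. A superscript $0$ marks the other quantities belonging to $V$. We track
\[
a_j=\norm{U_j-V_j}_2^2,\qquad a_j^*=\norm{U_j-PU_jP}_2^2,\qquad M_j=\Tr_1(I-V_j^\dagger U_j).
\]
Freeze all tracked quantities permanently at step $j$ if $a_j$ or $\norm{M_j}_2$ exceeds $2\Lambda$, or if the new vectors make $\norm A_\infty$ or $\norm{A^0}_\infty$ exceed $1/2$. We have $\Pr[\norm{A^0}_\infty>1/4]=(15/16)^{j-1}$ and $\Ex\norm{A-A^0}_2^2=a_j/j^2$. Hence the second cause of freezing has total probability $O(\Lambda/m)$. Below we condition on the earlier steps and consider a step that is not frozen.

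\step{Drift}
Let $U'_j$ be $V_j$ or $PU_jP$, and use primes for its blocks. Put $\Delta=I-U_j'^\dagger U_j$ and $\widetilde\Delta=I-U_jU_j'^\dagger$. Taking inner products of the orthogonal sums above gives
\begin{equation}\label{eq:step}
I-U_{j-1}'^\dagger U_{j-1}=L'^\dagger\Delta L
=\Pi\Delta\Pi+\Pi\Delta\phi Y+Y'^\dagger\phi^\dagger\Delta L.
\end{equation}
Multiplying $\omega$ by a uniform phase $\bar z$ changes neither its law nor the freezing event. It turns $Y$ into $\sum_{t\ge0}z^{t+1}A^tG$. Since $GG'^\dagger=I-AA'^\dagger-\omega^\dagger\widetilde\Delta\omega$, averaging and telescoping yield
\begin{equation}\label{eq:mean}
\Ex_z\,LL'^\dagger=I-\phi\Gamma\phi^\dagger,\qquad
\Gamma=\sum_{t\ge0}A^t(\omega^\dagger\widetilde\Delta\omega)(A'^\dagger)^t,\qquad
\norm\Gamma_2\le\tfrac43\norm{\omega^\dagger\widetilde\Delta\omega}_2.
\end{equation}
The same calculation gives $\Ex_z\,LL^\dagger=I$, and likewise for $L^0$.

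Both $\Delta$ and $\widetilde\Delta$ have squared Hilbert--Schmidt norm at most $8\Lambda$, and their partial traces have Hilbert--Schmidt norm at most $6\Lambda$. This is immediate for $U'_j=V_j$. For $U'_j=PU_jP$, put $D=I-V_j^\dagger U_j$ and $D'=PD^\dagger P$. Then $\Delta=D+D'-D'D$ and $V_j^\dagger\widetilde\Delta V_j=D+D'-DD'$, and both products have trace norm at most $2\Lambda$. By Fact~\ref{fact:haar},
\begin{equation}\label{eq:diag}
\Ex\norm{\phi^\dagger\Delta\phi}_2^2+\Ex\norm{\omega^\dagger\widetilde\Delta\omega}_2^2=O(\Lambda^2/j^2).
\end{equation}

Note that $\norm{U_j-U'_j}_2^2=\norm\Delta_2^2=2\Real\Tr\Delta$. By \eqref{eq:step} and \eqref{eq:mean}, the phase-averaged increment of $a_j$ or $a_j^*$ is $-2\Real\Tr(\phi^\dagger\Delta\phi\,\Gamma)$. For $M_j$ it is $-\phi^\dagger\Delta\phi\,\Gamma$, because $L^0$ acts only on the first factor and can be cycled under $\Tr_1$. By~\eqref{eq:diag}, each of the three conditional mean increments has norm $O(\Lambda^2/j^2)$.

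\step{Fluctuations}
We have $\norm Y_\infty\le2$ and $Y^\dagger=(U_j^\dagger\omega-\phi A^\dagger)(I-A^\dagger)^{-1}$. Hence every operator $Z$ satisfies
\begin{equation}\label{eq:row}
\norm{ZY^\dagger}_2\le2\norm{ZU_j^\dagger\omega}_2+\norm{Z\phi}_2,
\end{equation}
and likewise with primes. Put
\[
s^2=\norm{\Delta\phi}_2^2+\norm{\Delta U_j^\dagger\omega}_2^2+\norm{\Delta U_j'^\dagger\omega}_2^2.
\]
Then $\Ex\, s^4=O(\Lambda^2/j^2)$. Since $\Delta$ is normal, replacing it by $\Delta^\dagger$ does not change $s$.

The first term on the right of~\eqref{eq:step} has squared norm $\norm\Delta_2^2-O(s^2)$. The other two have norm $O(s)$. Their inner products with the first are bounded by $\norm{\Delta Y^\dagger}_2\norm{\Delta\phi}_2$ and $3\norm{\Delta^\dagger Y'^\dagger}_2\norm{\phi^\dagger\Delta}_2$, which are $O(s^2)$ by~\eqref{eq:row}. So $a_j$ and $a_j^*$ change by $O(s^2)$.

For $M_j$, take $U_j'=V_j$ and write
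\[
M_{j-1}-M_j=\Tr_1\bigl(\Delta(L^0L^{0\dagger}-I)\bigr)+\Tr_1\bigl(L^{0\dagger}\Delta\phi(Y-Y^0)\bigr).
\]
The first term is a linear combination, with bounded coefficients, of $\phi^\dagger\Delta\phi$, $\omega^\dagger V_j\Delta\phi$, and $\phi^\dagger\Delta V_j^\dagger\omega$. The second has trace norm $O(s^2)$, since $Y-Y^0=-(I-A)^{-1}\omega^\dagger V_j\Delta L^0$. Thus all three increments have mean square $O(\Lambda^2/j^2)$.

Summing over $j>m$, each quantity changes by a drift of norm $O(\Lambda^2/m)$ plus a martingale of mean square $O(\Lambda^2/m)$. By Chebyshev's inequality, all three end within $\alpha$ of their initial values, except with probability $O(\Lambda^2/(\alpha^2m))$. In that case the first cause of freezing did not occur. This proves the first two conclusions.

\step{Weights}
By~\eqref{eq:mean}, $w_j=\norm{X_j}_2^2$ is a martingale that starts at $d2^h$, and so is $\norm{X^0_j}_2^2$. By~\eqref{eq:row}, the increment of $w_j$ is $O(\norm{X_j\phi}_2^2+\norm{X_jU_j^\dagger\omega}_2^2)$, which has mean square $O(w_j^2/j^2)$. Therefore $\Ex\, w_m^2\le(1+O(1/m))w_d^2$, and $w_m\le2d2^h$ except with probability $O(1/m)$.

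Finally, the phase-averaged increment of $\norm{X_j-X_j^0}_2^2$ is
\[
2\Real\Tr(\phi^\dagger X_j^{0\dagger}X_j\phi\,\Gamma)\le2\cdot2^{-h/2}\norm{X^0_j\phi}_2\norm{X_j\phi}_2\norm\Gamma_2,
\]
where we used that $X_j^0$ acts trivially on $B$. By \eqref{eq:mean}, \eqref{eq:diag}, and the independence of $\phi$ and $\omega$, its overall expectation is $O(d2^{h/2}\Lambda/j^2)$. So $\norm{X-X^0}_2^2\le d2^{h/2}$ except with probability $O(\Lambda/m)$. The last conclusion follows from $\norm X_\infty\le2^{-h/2}\norm{X^0}_2+\norm{X-X^0}_2$ and the bound on $\norm X_2$.
\end{proof}

\subsection{Slow swaps}

Let the \emph{system} consist of $\C^m$ and the qubits in $\oJ$. Suppose that we can apply a unitary $\wh W$ that acts only on $\C^m\otimes\calH_B$, for an unknown set $B\subseteq\oJ$ of known size $h\ge1$. Given $0<\eta\le1$, put $N=\ceil{\pi h/\eta}$.

A \emph{slow swap} with a register of qubits indexed by $\oJ$ repeats the following $N$ times. Apply $\wh W$ to the system. Then apply $\mathrm{SWAP}^{1/N}$ at every position, between the system and the register.

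The procedure \Slow\ makes $h$ passes. Each pass prepares new Bell pairs $(\mathsf R_j,\mathsf X_j)$ and new qubits $\mathsf Y_j$ for $j\in\oJ$. It performs a slow swap with $\mathsf X$ and then one with $\mathsf Y$. It flags $j$ if $(\mathsf R_j,\mathsf Y_j)$ is not found in the original Bell state. In total, \Slow\ uses $\wh W$ at most $O(h^2/\eta)$ times.

\begin{lemma}[Confinement]\label{lem:slow}
\Slow\ flags no position on which $\wh W$ acts trivially. Let $W$ be a unitary on $\C^m\otimes\calH_B$ with $\norm{\wh W-W}_\infty\le\eta$. Let $\Pi_\theta$ be its spectral projector onto the eigenvalues $\lambda$ with $|1-\lambda|>\theta$. Fix $\theta>0$, and suppose that $\Pi_{\theta/2}$ has rank $r\ge1$. On any input vector $\psi$, possibly entangled with a reference, the component on which at most $\ceil{\log r}$ positions of $B$ stay unflagged has norm at least
\[
\norm{\Pi_\theta\psi}-(2^{-h/2}+16h^2\eta/\theta)\norm\psi.
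\]
\end{lemma}

\begin{proof}
At a position where $\wh W$ is trivial, the partial swaps commute with all other gates and compose to two full swaps. This proves the first claim and lets us ignore positions outside $B$. Defer all measurements to the end.

\step{Staying in the subspace}
One repetition in a slow swap is a unitary $H$ with $\norm{H-W}_\infty\le\eta+\pi h/N\le2\eta$. Since $H^N$ commutes with $H$, we have $\norm{[H^N,W]}_\infty\le4\eta$. Thus the product $S_a$ of the first $a\le2h$ slow swaps satisfies $\norm{[S_a,W]}_\infty\le8h\eta$.

We use the Davis--Kahan argument~\cite{DK70}. For $Z=(I-\Pi_{\theta/2})S_a\Pi_\theta$,
\[
\theta\norm Z_\infty\le\norm{Z(I-W)}_\infty\le\norm{(I-W)Z}_\infty+8h\eta\le\tfrac\theta2\norm Z_\infty+8h\eta.
\]
So $\norm Z_\infty\le16h\eta/\theta$. Insert $\Pi_{\theta/2}$ between the two slow swaps of each pass. By telescoping, this changes the output on a unit vector in the range of $\Pi_\theta$ by at most $16h^2\eta/\theta$.

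\step{Limited transmission}
Consider this projected process. Fix $T\subseteq B$ of size $f=\ceil{\log r}+1$, and suppose that a pass starts with a unit vector. After the projection, let $\varrho$ be the subnormalized state of $\mathsf R_T$ and the system. Its marginal on $\mathsf R_T$ is at most $2^{-f}I$, and its system part lies in a space of dimension $r$. The Schmidt decomposition and Cauchy--Schwarz give
\[
\varrho\preceq r\,\varrho_{\mathsf R_T}\otimes\Pi_{\theta/2}\preceq r2^{-f}I\otimes\Pi_{\theta/2}.
\]
The second slow swap is a channel from the system to $\mathsf Y_T$. Hence the pass flags nothing in $T$ with probability at most $r^24^{-f}\le1/4$. A union bound over $T$ shows that $f$ or more positions survive all $h$ passes with probability at most $2^h4^{-h}=2^{-h}$.

\step{General inputs}
Let $S$ be the isometry of the actual procedure, and let $P_{\rm bad}$ project onto this failure event. We have shown that $\norm{P_{\rm bad}S\Pi_\theta}_\infty\le2^{-h/2}+16h^2\eta/\theta$. The lemma follows from
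\[
\Pi_\theta\psi=\Pi_\theta S^\dagger(I-P_{\rm bad})S\psi+\Pi_\theta S^\dagger P_{\rm bad}S\psi.\qedhere
\]
\end{proof}

\subsection{Reducing the residual size bound}\label{sec:shrink}

Let $J$ satisfy $h=k-|J|>h_0$, and set
\[
d=2^{|J|},\qquad\xi=2^{\floor{h/1000}},\qquad m=\min\{d,\xi^7\},\qquad\eta=\xi^{-11}.
\]
We fix a large absolute constant $C_1$ and then take $C_0$ large. This makes $\xi$ exceed $h$, $\mu$, $1/\mu$, and any needed constant. Note that $2^{h/2}\ge\xi^{500}$.

Draw a feedback from dimension $d$ to dimension $m$. For an integer \emph{target} $g$ with $h_0\le g<h$, put $b=2^{(g-h_0)/1000}\le\xi$. The following circuit queries the reduction $\Theta$ of $U$. We identify $\calA_m$ with $\C^m$.
\begin{enumerate}[label=(\alph*)]
\item Estimate the marginal of the Choi state of $\Theta$ on $\C^m\otimes\C^m$ to Hilbert--Schmidt error $\eta/(4\sqrt m)$, with success probability $99/100$. Measuring each Pauli observable separately does this with $O(m^7/\eta^2)$ queries. Let $\wh V$ be a unitary whose Choi state is closest to the estimate, and put $\wh W=\wh V^\dagger\Theta$.
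\item A \emph{trial} of length $t$ applies $\wh W^t$ to half of a maximally entangled state. Make $\ceil{C_1m2^h/(\mu\xi^2)}$ trials of length $\xi$. After each, measure the Bell pairs on $\oJ$ and flag those that changed.
\item For each $i=0,\dots,3\log\xi$, make $n_i=\ceil{C_1m2^h/(\mu b2^{5i/4})}$ trials of length $2^i$. After each, measure only whether all Bell pairs on $\oJ$ are unchanged. Call the other outcome a \emph{hit}. Run \Slow\ on the first $\xi^{10}$ hits, padding with dummy inputs if there are fewer.
\end{enumerate}

The procedure $\Shrink(J,g)$ defers the measurements of this circuit and simulates it by Lemma~\ref{lem:transduce}, using a large constant times $1/(b\gamma)$ queries. An aborted simulation flags nothing. The procedure also draws $\ceil{1/(\xi\gamma)}$ Pauli samples and, if $m<d$, calls $\Probe(J,h,\xi^3\gamma)$. It returns the set $D$ of all positions found. It \emph{succeeds} if $k-|J\cup D|\le g$.

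\begin{lemma}[Good target]\label{lem:shrink}
$\Shrink(J,g)$ is safe and makes $O(2^{-(g-h_0)/1000}/\gamma)$ queries. Suppose that $U$ is a $k$-junta, $J\subseteq\supp(U)$, and $\Inf_{\oJ}[U]\ge\gamma$. Except with probability $O(1/\xi)$ over the feedback, there is a target $g$ for which $\Shrink(J,g)$ succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
The circuit never flags an irrelevant qubit, even if each query is replaced by an arbitrary operator that is trivial on that qubit. Safety follows from the last part of Lemma~\ref{lem:transduce}. If $m<d$, then $2^h=\mu/(d\gamma)$ and $\sqrt{2^k/(\xi^3\gamma)}$ are both at most $1/(\xi\gamma)$. This bounds the cost of the probe and gives the query bound.

If $\Inf_{\oJ}[U]\ge\xi\gamma$, the Pauli samples make $g=h-1$ a good target. If $m<d$ and $\nu(J)\ge\xi^3\gamma$, the probe does so. Assume that neither holds. Choose a set $B\subseteq\oJ$ of $h$ qubits containing $\supp(U)\setminus J$, and regard $U$ as an operator on $\C^d\otimes\calH_B$.

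\step{The reduced unitary}
Let $V$ be the polar factor used in~\eqref{eq:inf}. Then $\norm{U-V}_2^2\le2^{k+1}\Inf_{\oJ}[U]\le2\xi^2$. Also $d\Inf_{\oJ}[U]\le\xi^22^{-h}\le1$. So if $m<d$,
\[
\norm{\Tr_1(I-V^\dagger U)}_2^2=2^h\Bigl((d-\Tr W_0)^2+\sum_{z\ne0}|\Tr W_z|^2\Bigr)\le2^k\nu(J)\le\xi^4.
\]
The average of $\norm{U-PUP}_2^2$ over Pauli strings $P$ on $B$ is $2^{k+1}\Inf_{\oJ}[U]\ge2\mu$. Fix a $P$ attaining at least this average. Apply Lemma~\ref{lem:feedback} with $\Lambda=2\xi^2$ and $\alpha=1/\xi\le\mu$. It fails with probability $O(1/\xi)$. If $m=d$, its conclusions hold trivially. From now on, assume these conclusions.

Put $W=\Theta_0^\dagger\Theta$ and $\Delta=I-W$. For an operator $Z$, let $Z^\circ=Z-2^{-h}\Tr_BZ\otimes I$ be its component orthogonal to the operators that are trivial on $B$. We have
\begin{equation}\label{eq:delta}
\norm\Delta_2\le2\xi,\qquad\norm{\Delta^\circ}_2\ge\tfrac12\norm{\Delta-P\Delta P}_2\ge\tfrac12\sqrt\mu.
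\end{equation}

\step{Simulation error}
The trials make $O(m2^h/(\mu b))$ queries. Each acts on a maximally mixed system and so has weight $\norm X_2^2/(m2^h)\le2d/m$. Their total weight is $O(1/(b\gamma))$. Step~(a) and the calls to \Slow\ make $O(\xi^{71})$ queries, each of weight $O(d2^{h/2})=O(\mu2^{-h/2}/\gamma)$. Their total weight is $O(1/(\xi\gamma))$. The simulation error is therefore at most $1/10$. It remains to find a target on which the ideal circuit succeeds with probability $9/10$.

\step{Tomography}
The marginal in step~(a) is within Hilbert--Schmidt distance $2\norm\Delta_2/\sqrt{m2^h}\le\eta/(4\sqrt m)$ of the Choi state of $\Theta_0$ on $\C^m$. If the estimate is accurate, the Choi states of $\wh V$ and $\Theta_0$ are within $\eta/\sqrt m$. Up to an irrelevant global phase, this gives $\wh W=KW$, where $K$ acts on $\C^m$ and $\norm{K-I}_\infty\le\eta$. Assume this event. Telescoping gives
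\begin{equation}\label{eq:power}
\norm{\wh W^t-K^t}_2\le t\norm\Delta_2,\qquad
\norm{\wh W^t-K^t-(W^t-I)}_2\le t^2\eta\norm\Delta_2.
\end{equation}
In a trial of length $t$, the component on which some pair changes is the vectorization of $(\wh W^t)^\circ/\sqrt{m2^h}$. Let $x$ range over the eigenvalues of $\Delta$, with multiplicity.

\step{Case 1: $\sum_{|x|>\xi^{-3}}|x|^2\le\mu/64$}
Take $t=\xi$. Each eigenvalue satisfies $|1-(1-x)^t-tx|\le\min\{2t|x|,t^2|x|^2\}$. Hence
\[
\norm{I-W^t-t\Delta}_2\le t(\sqrt\mu/4+2/\xi).
\]
With \eqref{eq:delta}, \eqref{eq:power}, and $\mu\ge1/\xi$, this gives $\norm{(\wh W^t)^\circ}_2\ge\xi\sqrt\mu/6$. Each trial of step~(b) flags a qubit with probability at least $\xi^2\mu/(36m2^h)$. So the target $g=h-1$ is reached with probability $99/100$.

\step{Case 2: $\sum_{|x|>\xi^{-3}}|x|^2>\mu/64$}
Let $N_j$ count the eigenvalues with $2^{-j}<|x|\le2^{1-j}$. Choose $i\in\{0,\dots,3\log\xi\}$ to maximize $N_i2^{-3i/2}$. Then
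\[
\mu/64<\sum_{j\le3\log\xi}4^{1-j}N_j\le16N_i2^{-3i/2}.
\]
Hence $\rho=2^{10-i}N_i/\mu$ satisfies $\rho\ge2^{i/2}$.

Let $\theta=2^{-i}$, and let $r$ count the eigenvalues with $|x|>\theta/2$. By~\eqref{eq:delta}, $r\le16\xi^8$. If $i=3\log\xi$, this is at most $16\rho^6$. Otherwise, maximality gives $r\le5N_i\le5\mu\rho^3$. In both cases the target
\[
g=\min\{h-1,\ h_0+\floor{6\log\rho}\}
\]
satisfies $g\ge\ceil{\log r}$ and $b\le\sqrt\rho$.

Let $\psi$ be the unnormalized hit state of a trial of length $t=2^i\le\xi^3$. By~\eqref{eq:power}, $\norm\psi\le2\xi^4/\sqrt{m2^h}$. The $N_i$ chosen eigenvalues correspond to eigenphases of $W^t$ with magnitude in $(1,\pi]$. On their eigenspace, every singular value of $W^t-I$ is at least $2\sin(1/2)>0.9$. Moreover,
\[
\norm{(\wh W^t)^\circ-(W^t-I)}_\infty\le2t\eta+2^{-h/2}t\norm\Delta_2\le0.4.
\]
Thus $\norm{\Pi_\theta\psi}\ge\frac12\sqrt{N_i/(m2^h)}$. The error coefficient in Lemma~\ref{lem:slow} is at most $\xi^{-5}$. So with probability at least $N_i/(16m2^h)$, the trial is a hit on which \Slow\ leaves at most $g$ positions of $B$ unflagged.

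Without the cap on hits, the $n_i$ trials are independent. Their expected number of successes is at least
\[
\frac{C_1N_i}{16\mu b2^{5i/4}}=\frac{C_1\rho}{2^{14}\,b\,2^{i/4}}\ge\frac{C_1}{2^{14}}.
\]
Some trial therefore succeeds with probability $99/100$. The expected number of hits is $n_i\norm\psi^2=O(\xi^9)$, so the cap is exceeded with probability $O(1/\xi)$. This completes the proof.
\end{proof}

\subsection{Proof of the recovery bound}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
\step{Algorithm}
Start with $J=\varnothing$ and go through the targets $g=k-1,k-2,\dots,h_0$. If $k-|J|>g$, call $\Shrink(J,g)$ up to $g-h_0+7$ times. At the first success, add its output to $J$ and move to the next target. Discard the outputs of unsuccessful calls. Use the same feedback for as long as $J$ is unchanged, and draw a new one when $J$ changes.

\step{Query complexity}
The procedure is safe, and its cost is $O(1/\gamma)\sum_{a\ge0}(a+7)2^{-a/1000}=O(1/\gamma)$.

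\step{Correctness}
Let $U$ be a $k$-junta. Each value of $h=k-|J|$ receives at most one feedback. So the exceptional event of Lemma~\ref{lem:shrink} ever occurs with probability $\sum_{h>h_0}O(2^{-h/1000})\le1/100$. The probability that all calls fail at some target that is good for the current set and feedback is at most $\sum_{a\ge0}2^{-a-7}=1/64$.

Suppose that the final set has $h>h_0$ and $\Inf_{\oJ}[U]\ge\gamma$. It was then the current set at every target $h_0\le g<h$, and all those calls failed. Hence one of the two events occurred. Their total probability is below $1/20$.
\end{proof}

\section{Junta Unitary Testing}\label{sec:testing}

\begin{problem}[Forward-Only Junta Unitary Testing]\label{prob:test}
Let $k\ge1$, $n\ge2k$, and $0<\eps\le1/16$. Using forward queries to an $n$-qubit unitary $U$, decide with error at most $1/3$ which case holds:
\begin{itemize}
\item (YES) $U$ is a $k$-junta.
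\item (NO) $U$ is $\eps$-far.
\end{itemize}
\end{problem}

\subsection{Upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Problem~\ref{prob:test} can be solved with $O(Q(n,k,\eps))$ queries, where $Q$ is defined in~\eqref{eq:rate}.
\end{theorem}

\begin{proof}
\step{Algorithm}
Put $\gamma=c\eps^2$ for a small absolute constant $c$. The tester rejects if it ever holds a set $J$ with $|J|>k$. Its \emph{sampling check} draws $\ceil{3/\eps^2}$ Pauli samples and accepts exactly when all lie in $J$. There are three branches.
\begin{enumerate}[label=(\alph*)]
\item If $\eps\le2^{-n/2}$, set $J\gets\Saturate(\varnothing)$. Accept exactly when $\Probe(J,n-|J|,\eps^2)$ returns the empty set.
\item If $2^{-n/2}<\eps\le2^{-k/2}$, obtain $J$ from \Recover. If $k-|J|\le h_0$, set $J\gets\Saturate(J)$. Then run the sampling check.
\item If $\eps>2^{-k/2}$, obtain $J$ from \Recover\ and put $h=k-|J|$. If $1\le h\le h_0$, apply Fact~\ref{fact:union} to the parts of Pauli samples outside $J$, with size bound $h$ and $\delta=\eps^2$. Otherwise run the sampling check.
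\end{enumerate}

\step{YES instances}
Safety gives $J\subseteq\supp(U)$. With probability at least $9/10$, the guarantees of Theorem~\ref{thm:recover} and Lemma~\ref{lem:saturate} hold wherever they are used. Assume this.

In branch~(a), $\nu(J)<\gamma$, and the last probe makes $O(2^n+2^{n/2}/\eps)=O(1/\eps^2)$ queries. By Lemma~\ref{lem:probe}(ii), it causes rejection with probability $O(c)$. Whenever the sampling check is used, $\Inf_{\oJ}[U]<\gamma$, so it also rejects with probability $O(c)$. Whenever the union size tester is used, its samples lie in $\supp(U)\setminus J$, which has at most $h$ elements. For small $c$, the total error is at most $1/5$.

\step{NO instances}
Suppose that the final set has $|J|\le k$. By Fact~\ref{fact:distance}, $\Inf_{\overline{J\cup T}}[U]\ge\eps^2$ for every $|T|\le k-|J|$. In particular, $\nu(J)\ge\Inf_{\oJ}[U]\ge\eps^2$. The size hypothesis of Lemma~\ref{lem:probe} holds trivially for the last probe of branch~(a). So each of the three final tests rejects with probability at least $9/10$.

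\step{Query complexity}
Branch~(a) costs $O((k2^{k/2}+2^{n/2})/\eps)=O(2^{n/2}/\eps)$, since $n\ge2k$. In this branch $Q=2^{n/2}/\eps$.

In branch~(b), $\mu\le1$, so \Saturate\ costs $O(h_0\sqrt\mu/\gamma)=O(1/\eps^2)$. In branch~(c), $h_0=O(\ell)$. Both branches therefore cost $O(\ell/(\eps^2\log\ell))$. This is $O(Q)$, because $\ell=O(1+\eps2^{k/2})=O(\eps2^{n/2})$ when $\eps>2^{-n/2}$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Every tester for Problem~\ref{prob:test} makes $\Omega(Q(n,k,\eps))$ queries.
\end{theorem}

\subsubsection{The phase-masked ensemble}

We use $r$ address qubits and $2s$ data qubits. Given a distribution $p$ on $[2s]$, draw independent labels $f(x)\sim p$ and independent uniform phases $g_x$ for $x\in\{0,1\}^r$. The ensemble of~\cite{BGY26} is
\[
U_{f,g}=\sum_xg_x|x\rangle\langle x|\otimes Z_{f(x)},
\]
where $Z_j$ is Pauli $Z$ on data qubit $j$.

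\begin{fact}[{\cite[Lemmas~5.9 and~5.15, and the proof of Lemma~5.10]{BGY26}}]\label{fact:ensemble}
Let $r\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $T$ consists of all address qubits and the data qubits in $S$, then $\Inf_{\overline T}[U_{f,g}]$ is the fraction of addresses with $f(x)\notin S$.
\item With probability at least $1-2r\exp(-2^r/16)$, every address qubit has influence at least $1/4$.
\item Let $s$ be sufficiently large and $0<\delta<1/32$. Suppose that a forward-only algorithm has mean acceptance probability at least $2/3$ whenever $|\supp(p)|\le s$, and at most $2/5$ whenever all sets of size $s$ have $p$-mass at most $1-\delta$. Then it makes $\Omega(s/(\delta\log s))$ queries.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:masked}
If $\ell$ exceeds an absolute constant, Problem~\ref{prob:test} requires $\Omega(\ell/(\eps^2\log\ell))$ queries.
\end{lemma}

\begin{proof}
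Put $s=\floor{\ell/2}$, $r=k-s$, and $\delta=4\eps^2\le1/64$. For large $\ell$, we have $\ell\le k$, $r\ge s$, and $2^r\delta\ge2^{\ell-s}\ge2^s$. The ensemble uses $k+s\le n$ qubits, and we pad it with identities.

\step{YES instances}
If $|\supp(p)|\le s$, then $U_{f,g}$ acts on at most $r+s=k$ qubits.

\step{NO instances}
Suppose that all sets of size $s$ have mass at most $1-\delta$. Fix $S\subseteq[2s]$ with $|S|\le s$. By the multiplicative Chernoff bound, the fraction of addresses with $f(x)\notin S$ is below $\delta/2$ with probability at most $\exp(-2^s/8)$. Take a union bound over at most $4^s$ sets, and use Fact~\ref{fact:ensemble}(ii) for sets $T$ that omit an address qubit. With probability at least $19/20$, every $|T|\le k$ has $\Inf_{\overline T}[U_{f,g}]\ge2\eps^2$. Then $U_{f,g}$ is $\eps$-far by Fact~\ref{fact:distance}.

\step{Completing the reduction}
A tester has mean acceptance probability at least $2/3$ in the first case and at most $1/3+1/20<2/5$ in the second. Apply Fact~\ref{fact:ensemble}(iii).
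\end{proof}

\subsubsection{A hidden random phase}

\begin{lemma}\label{lem:phase}
Problem~\ref{prob:test} requires $\Omega(\min\{1/\eps^2,2^{n/2}/\eps\})$ queries.
\end{lemma}

\begin{proof}
One query is needed to distinguish $I$ from $Z^{\otimes n}$, so assume $\eps\le1/30$. Fix a set $S$ of $\ceil{400\eps^22^n}\le2^{n-1}$ strings of even weight. Put $\beta=|S|/2^n$ and $\lambda=20\eps/\sqrt\beta\le1$.

Let $\Pi$ project onto the span of $x\oplus S$ for a uniform string $x$. Draw $\vartheta\in[-\pi,\pi]$ from the Poisson kernel of radius $1-\lambda$. Its density is at most $1/(\pi\lambda)$, and $\Ex\, e^{ij\vartheta}=(1-\lambda)^j$ for $j\ge0$. We compare the YES instance $I$ with $U=I+(e^{i\vartheta}-1)\Pi$.

\step{NO instances}
No two strings in $x\oplus S$ are adjacent in the cube, so every qubit has influence $\beta|e^{i\vartheta}-1|^2/2$. With probability at least $9/10$, $|\vartheta|\ge\pi\lambda/20$ and hence $|e^{i\vartheta}-1|\ge\lambda/10$. Every influence is then at least $2\eps^2$, and $U$ is $\eps$-far.

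\step{Indistinguishability}
Purify a tester that makes $q$ queries. Let $\psi_t$ be its state before query $t$ on input $I$, and let $\psi$ be its final state. Define $\widetilde\psi_t$ and $\widetilde\psi$ in the same way, with each query replaced by the contraction $I-\lambda\Pi$. Query $t$ lowers the squared norm by at least $\lambda\norm{\Pi\widetilde\psi_t}^2$. Hence $\lambda\sum_t\norm{\Pi\widetilde\psi_t}^2\le1$.

Since all queries are forward, the final state $\psi^U$ on input $U$ is a polynomial in $e^{i\vartheta}$. Therefore $\Ex_\vartheta\,\psi^U=\widetilde\psi$, and Cauchy--Schwarz gives
\[
\Ex_\vartheta\norm{\psi^U-\psi}^2=2\Real(1-\langle\psi,\widetilde\psi\rangle)
=2\lambda\Real\sum_t\langle\Pi\psi_t,\Pi\widetilde\psi_t\rangle
\le2\Bigl(\lambda\sum_t\norm{\Pi\psi_t}^2\Bigr)^{1/2}.
\]
The states $\psi_t$ do not depend on $x$, and $\Ex_x\Pi=\beta I$. So $\Ex\norm{\psi^U-\psi}^2\le2\sqrt{\lambda\beta q}$.

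The mean acceptance probabilities must differ by at least $2/3-2/5$. Thus $q=\Omega(1/(\lambda\beta))$, and $\lambda\beta=20\eps\sqrt\beta=O(\eps^2+\eps2^{-n/2})$.
\end{proof}

\subsubsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\ell$ exceeds the constant in Lemma~\ref{lem:masked}, use that lemma. Otherwise $Q=O(\min\{1/\eps^2,2^{n/2}/\eps\})$, and Lemma~\ref{lem:phase} applies.
\end{proof}

\end{document}
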